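\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}

\newcommand{\spn}{\operatorname{sp}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\unsat}{\operatorname{unsat}}
\newcommand{\loc}{\operatorname{loc}}
\newcommand{\addr}{\operatorname{addr}}
\newcommand{\host}{\mathcal{G}}

\begin{document}
\title{Approximation Schemes for $k$-anonymity are Doubly Exponential in the Number of Columns: Tight Bounds under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A table is $k$-anonymous when each of its rows occurs at least $k$ times. Reaching this condition with the fewest suppressed entries is APX-hard on binary tables, and also on tables with a bounded number of columns. When both the alphabet size $q$ and the number $m$ of columns are bounded, the problem can be solved exactly, in time doubly exponential in $m$. We determine how much of this time is saved by settling for a $(1+\varepsilon)$-approximation. Fix $k\ge3$, let $\varepsilon$ be at most a small constant depending on $k$, and assume the Exponential Time Hypothesis (ETH). Up to a factor polynomial in the number of rows, the optimal running time is (i) $\exp(2^{\,m-\Theta(\sqrt{\varepsilon m\log m})\pm O(\log m)})$ on binary tables, and (ii) $\exp(q^{\,m-\Theta(\sqrt{\varepsilon m})\pm O(1)})$ when $m$ is any sufficiently large constant and $q$ grows. The upper bounds are unconditional. The lower bounds come from a probabilistically checkable proof that nearly fills a hypercube and whose constraints read only nearby variables.
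\end{abstract}

\section{Introduction}

A published table can identify people even after their names have been removed, because a few ordinary attributes may single out one record. The $k$-anonymity model \cite{SS,Sweeney} addresses this by suppressing entries until every record coincides with at least $k-1$ others. In the $k$-anonymity problem one wants to suppress as few entries as possible. We write $n$ for the number of rows, $m$ for the number of columns and $q$ for the size of the alphabet.

The problem is NP-hard for $k\ge3$ \cite{MW}. It has an $O(k)$-approximation \cite{Agg}, and an $O(\log k)$-approximation for fixed $k$ \cite{PS,GT}. Bonizzoni, Della Vedova and Dondi \cite{BDD} considered two restrictions suggested by real data, binary attributes and few attributes, and proved that each is APX-hard. Three columns were later shown to suffice \cite{BDDP,CPS}. Imposing both restrictions makes the problem fixed-parameter tractable \cite{BDDP,CPS,BW,BNNP}, with running times such as $O(2^{(q+1)^m}kmn^2)$ \cite{BDDP} and $2^{O(k^2(2q)^m)}+O(nm)$ \cite{BW}.

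These bounds are useless already for a few dozen binary columns, so one would like to know whether approximation can improve them. The reductions just cited say little about this. Each needs an alphabet or a row length at least linear in the size of the source instance, so they leave open even a running time exponential in $q+m$.

In this paper we answer the question for every fixed $k\ge3$ and every $\varepsilon$ between $0$ and a constant $\varepsilon_0(k)>0$. Logarithms are binary and $\exp(x)=2^x$. Omitting factors $n^{O(1)}$, we show that under ETH the best running time of a $(1+\varepsilon)$-approximation is
\begin{align*}
&\exp\bigl(2^{\,m-\Theta(\sqrt{\varepsilon m\log m})\pm O(\log m)}\bigr)&&\text{on binary tables,}\\
&\exp\bigl(q^{\,m-\Theta(\sqrt{\varepsilon m})\pm O(1)}\bigr)&&\text{for each fixed $m\ge m_0(k)$, as $q\to\infty$.}
\end{align*}
The hidden constants depend only on $k$. In the first line $\varepsilon$ may be any efficiently computable function of $m$ such that $\varepsilon m$ is nondecreasing, so the result covers the range from exact algorithms to a constant error. In particular, ETH excludes a $(1+\varepsilon_0)$-approximation for binary $3$-anonymity in time $\exp(1.999^m)\,n^{O(1)}$. Approximation does help, but only in the second term of the top exponent. To our knowledge both the approximation scheme and the lower bounds are new, the latter even for $\varepsilon=0$. We make no claim about ratios above $1+\varepsilon_0$.

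Trevisan \cite{Trevisan} proved APX-hardness of geometric problems in Hamming space of logarithmic dimension, by encoding the vertices of a hard graph with a code of constant relative distance. Such a code loses a constant factor in the dimension, so the method cannot give the correct leading term. Tight bounds for geometric approximation schemes, such as those of \cite{CKO}, concern a fixed dimension and $\varepsilon\to0$. Our instances must have a constant gap and must nearly fill the space of rows. Their clusters then differ in only $o(m)$ columns, and the instance falls apart once a few columns are fixed.

We therefore route a hard formula through the hypercube in short steps. Routing is a classical way of giving structure to a probabilistically checkable proof \cite{PolS,DM}, and it normally divides the gap by the length of the routes. Bafna, Minzer and Vyas \cite{BMV} avoid this loss on high-dimensional expanders, using fault-tolerant protocols that deliver almost all messages. We adopt their view of violated constraints as faulty edges. In our construction, however, almost all routes may fail. We prove that an exponentially small fraction always survives, and that random replication makes this fraction sufficient. Longer steps let more routes survive but require more columns to keep the gadgets apart. Balancing the two costs produces the square roots above.

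Section~\ref{sec:pre} fixes the notation and lists the known results that we use. Section~\ref{sec:alg} presents the approximation scheme. Section~\ref{sec:cube} lays out hard formulas in the hypercube, and Section~\ref{sec:hard} turns them into tables.

\section{Preliminary Definitions}
\label{sec:pre}

A \emph{table} is a multiset $R$ of $n\ge k$ rows from $\Sigma^m$, where $|\Sigma|=q\ge2$ and $m\ge2$. Hamming distance is denoted by $H$. Throughout the paper,
\[
a=\log q,\qquad \mu=\log(qm).
\]
The \emph{span} $\spn(C)$ of a set $C$ of rows is the number of columns that are not constant on $C$. The \emph{cost} of $C$ is $c(C)=|C|\spn(C)$.

\begin{Problem}$k$-AP.\\
\textbf{Input}: a table $R$.\\
\textbf{Output}: a partition of $R$ into clusters of at least $k$ rows each.\\
\textbf{Goal}: the smallest total cost of the clusters, denoted by $\opt(R)$.
\end{Problem}

As in \cite{BDD}, $k$-ABP is the restriction to $q=2$, and $k$-AP($m$) is the restriction to $m$ columns. Since the span is monotone, some optimal solution has at most $2k-1$ rows in every cluster. The following reduction rule is due to Blocki and Williams.

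\begin{Proposition}[\cite{BW}]
\label{prop:kernel}
If a row occurs at least $2k2^m$ times in $R$, then deleting $k$ of its copies does not change $\opt(R)$.
\end{Proposition}
\begin{proof}
The deleted copies can be put back as a cluster of cost $0$. Conversely, take an optimal solution for $R$ and merge the clusters that become the same tuple after suppression. The copies of the row now lie in at most $2^m$ clusters. One of these contains at least $2k$ copies, and we delete $k$ of them there.
\end{proof}

A \emph{formula} is a list of Boolean constraints. Each constraint has three slots filled by variables, possibly with repetitions. The variables and the constraints are the \emph{nodes} of the formula. We denote by $\unsat(\varphi)$ the smallest fraction of constraints of $\varphi$ violated by an assignment. Our lower bounds assume the following hypothesis.

\begin{quote}
\textbf{(H)} For some integer $d\ge1$, no deterministic algorithm decides the satisfiability of 3-CNF formulas with $N$ clauses in time $2^{O(N/\log^dN)}$.
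\end{quote}
By the sparsification lemma, ETH implies (H) with $d=1$ \cite{IPZ}.

\begin{Proposition}
\label{prop:known}
The following statements hold.
\begin{enumerate}
\item {\rm\cite{BS,Dinur}} A 3-CNF formula with $N$ clauses can be mapped in polynomial time to a formula with $N(\log N)^{O(1)}$ constraints. The latter is satisfiable if the former is, and has $\unsat=\Omega(1)$ otherwise.
\item {\rm\cite{PY}} Replace each variable of a formula by one new variable per occurrence, and join these by equalities along a suitable bounded-degree expander. This takes polynomial time, bounds the number of occurrences of each variable by an absolute constant, preserves satisfiability, and decreases $\unsat$ by at most a constant factor.
\item {\rm\cite{BGHSV,Dinur}} For every $\delta>0$ there are $\eta>0$ and a polynomial-time algorithm that maps a circuit $\Phi$ to a formula, its \emph{tester}, over the inputs of $\Phi$ and some new variables. Every input accepted by $\Phi$ extends to a satisfying assignment of the tester. If an assignment violates less than an $\eta$ fraction of the tester, its restriction to the inputs is within relative distance $\delta$ of an accepted input.
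\item {\rm\cite{Schaefer}} Every Boolean relation is a projection of the solution set of a system of constraints of the form ``exactly one of the three slots is true''.
\end{enumerate}
\end{Proposition}

We also use Chernoff's bound and the bounded differences inequality \cite{McD}. The latter states that a function of independent variables, the $i$-th of which can change it by at most $d_i$, exceeds its mean by $x$ with probability at most $e^{-2x^2/\sum d_i^2}$.

\section{An Approximation Scheme for $k$-AP}
\label{sec:alg}

In this section we split the table according to a random set of columns, in the spirit of the random dissections of \cite{Arora}. The clusters damaged by the split are repaired by means of a covering code. Fix $0\le\varepsilon\le1$ and put
\[
t=\sqrt{\varepsilon ma\mu/(2k)},\qquad r=\lfloor t/\mu\rfloor,\qquad j=\lfloor t/a\rfloor .
\]
Since $a\le\mu\le2ma$, we have $r\le\sqrt m$, $t\le ma$ and $j\le m$. Moreover $2krj\le\varepsilon m$.

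A ball of radius $r$ in $\Sigma^m$ has at least $\binom mr(q-1)^r\ge(\sqrt m\,(q-1))^r\ge2^{\mu r/4}$ points. The greedy algorithm covers $\Sigma^m$ with at most $(1+\ln V)q^m/V$ balls of volume $V$ \cite{Lovasz}. Hence we can partition $\Sigma^m$ into
\[
\nu\le(qm)^2q^m2^{-t/4}
\]
\emph{cells}, each contained in a ball of radius $r$. A set $J$ of $j$ columns defines a second partition of $\Sigma^m$, into \emph{pieces}: two points lie in the same piece when they agree on $J$.

\begin{Definition}
A \emph{canonical solution} for $J$ divides the rows into
\begin{enumerate}
\item at most $k\nu$ \emph{global} clusters, each with between $k$ and $2k-1$ rows;
\item \emph{local} clusters, each with at least $k$ rows and contained in one piece;
\item \emph{loose} rows, of which every cell contains either none or at least $k$.
\end{enumerate}
Its \emph{charge} is the cost of its clusters plus $2kr$ for every loose row.
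\end{Definition}

The loose rows of a cell can be divided into clusters of between $k$ and $2k-1$ rows, and each of these has span at most $2kr$. So a canonical solution yields a solution of $k$-AP whose cost is at most the charge.

\begin{Lemma}
\label{lem:structure}
For some $J$ there is a canonical solution of charge at most $(1+\varepsilon)\opt(R)$.
\end{Lemma}
\begin{proof}
Take an optimal solution with at most $2k-1$ rows per cluster, and choose $J$ uniformly. A cluster $C$ is \emph{cut} if it meets two pieces, which happens with probability at most $j\spn(C)/m$. Fix $J$ so that the cut clusters contain at most $(j/m)\opt(R)$ rows.

Make the uncut clusters local and all other rows loose. While some cell contains between $1$ and $k-1$ loose rows, restore the original clusters of these rows as global clusters. That cell then has no loose row and never gains one. Hence at most $k\nu$ clusters are restored, and the process ends in a canonical solution. Its charge is at most $(1+2krj/m)\opt(R)$.
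\end{proof}

\begin{Theorem}
\label{thm:alg}
For all $k$ and $0\le\varepsilon\le1$, a $(1+\varepsilon)$-approximate solution of $k$-AP can be computed deterministically in time
\[
\exp\Bigl(O\bigl(k^2(qm)^3\,q^m\,2^{-\frac16\sqrt{\varepsilon m\log q\,\log(qm)/k}}\bigr)\Bigr)\,n^{O(1)} .
\]
\end{Theorem}
\begin{proof}
By Proposition~\ref{prop:kernel} we may assume that each row occurs fewer than $2k2^m$ times. By Lemma~\ref{lem:structure} it is enough to find a canonical solution of minimum charge over all $J$.

Enumerate $J$, the global clusters, the set of \emph{active} cells (those with loose rows), and $k$ loose rows in each active cell. Such a choice is described by $O(k^2\nu ma)$ bits. Each remaining row must join a local cluster or become loose, and it may become loose exactly when its cell is active. The pieces are therefore independent subproblems.

We solve a piece by dynamic programming over the sub-multisets of its remaining rows. A sub-multiset is either entirely loose, if this is allowed, or it consists of one cluster and a smaller sub-multiset. There are at most $(2k2^m)^{q^{m-j}}$ sub-multisets, and $q^{m-j}\le q^{m+1}2^{-t}$. The total time is $\exp(O(k^2(qm)^3q^m2^{-t/4}))\,n^{O(1)}$, which also absorbs the time $q^{O(m)}$ needed to build the cells. Finally, $4\sqrt2\le6$.
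\end{proof}

\section{Hardness of Formulas in the Hypercube}
\label{sec:cube}

A \emph{layout} of a formula maps its nodes to points of a Hamming space. It has \emph{stretch} $s$ if each constraint is within distance $s$ of each of its variables. Its \emph{load} is the largest number of nodes mapped to one point. In this section we build hard formulas with layouts of small stretch and load. The input is a 3-CNF formula $\varphi_0$ with $N=2^\lambda$ clauses, together with positive integers $s,\ell$ such that
\begin{equation}
\label{eq:range}
s\log\lambda\le\ell\le\lambda/A_1 .
\end{equation}
Here $A_1$ is a sufficiently large absolute integer constant. Since $\ell\ge\log A_1$, we may assume that $\ell$ is large.

Let $h$ be the largest multiple of $2s$ that does not exceed $\lambda-30\ell$, and put
\[
L=h/(2s),\qquad b=\lceil L/\ell\rceil .
\]
Then $h\ge\lambda-32\ell\ge\lambda/2$, $\;h+1\le2^\ell$, $\;b\le L/4$ and $1/b\ge\frac12\min\{1,s\ell/\lambda\}$.

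The \emph{host graph} $\host$ has vertex set $\{0,1\}^h$, and two vertices are adjacent when their distance is exactly $s$. It is regular, of degree at most $2^\ell$. A \emph{route} is a walk of $L$ steps in $\host$ that flip pairwise disjoint sets of coordinates. Thus two vertices are joined by a route exactly when their distance is $h/2$. A set $F$ of edges is \emph{small} if it contains at most a $1/(16b)$ fraction of the edges.

For ordinary walks, the Blakley--Roy inequality \cite{BR} bounds from below the probability of avoiding $F$. Ordinary walks need a logarithmic factor more steps to cross the cube, which we cannot afford. The next lemma is a substitute for routes.

\begin{Lemma}
\label{lem:survive}
If $F$ is small, a uniformly random route avoids $F$ with probability at least $2^{-2L/b-1}\ge2^{-2\ell-1}$.
\end{Lemma}
\begin{proof}
A \emph{leg} $B$ is a sequence of $b$ disjoint sets of $s$ coordinates. Following $B$ from a vertex $x$ gives a walk of $b$ steps, whose end we denote by $x\oplus B$. Call $(x,B)$ \emph{open} if both the walk following $B$ from $x$ and the walk following $B$ from $x\oplus B$ avoid $F$. Let $\pi_B(x)=x\oplus B$ if $(x,B)$ is open, and $\pi_B(x)=x$ otherwise. The pair $(x,B)$ is open if and only if $(x\oplus B,B)$ is, so $\pi_B$ is a permutation of the cube.

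Let $u=\lfloor2L/b\rfloor$ and $u'=\lceil L/b\rceil$. Since $L/b\ge4$, we have $u'\le3u/4$. Choose uniformly $u$ legs $B_1,\dots,B_u$ on pairwise disjoint coordinates, which is possible because $ubs\le h$. Choose $z_0$ uniformly and independently, and set $z_i=\pi_{B_i}(z_{i-1})$.

Conditioned on the legs, each $z_i$ is uniform. So each of the $2b$ edges that decide whether $(z_{i-1},B_i)$ is open is a uniform edge of $\host$, and this pair fails to be open with probability at most $1/8$. By Markov's inequality, with probability at least $1/2$ there are at least $u'$ indices $i$ for which it is open. Let $I$ consist of the first $u'$ of them. The process does not move at the other indices in between, so the walk from $z_0$ that follows the legs $(B_i)_{i\in I}$ avoids $F$.

There are at most $2^u$ possible sets $I$. Hence, for some fixed $I$ of size $u'$, the walk from $z_0$ that follows $(B_i)_{i\in I}$ avoids $F$ with probability at least $2^{-u-1}$. For fixed $I$, the first $L$ steps of this walk form a uniformly random route.
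\end{proof}

Apply items 1 and 2 of Proposition~\ref{prop:known} to $\varphi_0$, and take disjoint copies if necessary. We obtain a formula $\varphi$ with boundedly many occurrences per variable and with $N'$ constraints, where $N\le N'\le N\lambda^{O(1)}$. It is satisfiable if $\varphi_0$ is, and otherwise $\unsat(\varphi)\ge\gamma$ for an absolute constant $\gamma>0$. Put
\[
p=2^{-4\ell},\qquad K=2^{6\ell},\qquad M=2^{24\ell},\qquad T=2^{h+2\ell}\le N .
\]

Each variable $v$ of $\varphi$ receives $K$ \emph{copies}, placed at independent uniform vertices $x_{v,1},\dots,x_{v,K}$ of $\host$. Each constraint $\xi$ receives $M$ independent \emph{packets}. To draw a packet, choose a uniform vertex $z$, its \emph{centre}. Then, independently for each slot of $\xi$, choose a uniform copy of the variable in that slot and a uniform route from $z$ to that copy. If one of the three copies is not at distance $h/2$ from $z$, the packet is \emph{void}.

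We reuse the random choices, so that they can all be enumerated. A \emph{variable seed} is a list of $K$ vertices. A \emph{constraint seed} specifies, for each of $M$ packets, a centre, three copy indices and three orderings of the coordinates. A route flips the required coordinates in the given order, $s$ at a time. We draw $T$ seeds of each kind, independently and uniformly. The variables and the constraints are distributed among the seeds of their kind as evenly as possible, in a fixed way.

A seed has at most $\exp(2^{26\ell})$ possible values. So the number of choices of all seeds is at most
\begin{equation}
\label{eq:seeds}
\exp(2T\cdot2^{26\ell})\le\exp(N/2^\ell).
\end{equation}

Given a set $F$ of edges and an assignment of Boolean values to the copies, a \emph{witness} is a non-void packet whose routes avoid $F$ and whose three copies violate its constraint.

\begin{Lemma}
\label{lem:witness}
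If $\varphi_0$ is unsatisfiable, then for some choice of the seeds there is a witness for every small $F$ and every assignment to the copies.
\end{Lemma}
\begin{proof}
Fix a small $F$. Let $\omega(z,x)$ be the probability that a uniform route from $z$ to $x$ avoids $F$, with $\omega(z,x)=0$ when $H(z,x)\ne h/2$. Two uniform vertices are at distance $h/2$ with probability at least $1/(h+1)$, so Lemma~\ref{lem:survive} gives $\mathbb E_{z,x}\,\omega(z,x)\ge p$. Therefore the set
\[
Z=\{z:\ \mathbb E_x\,\omega(z,x)\ge p/2\}
\]
contains at least a $p/2$ fraction of the vertices. Call a constraint $\xi$ \emph{reliable} for $F$ if both of the following hold.
\begin{enumerate}
\item[(a)] For every variable $v$ of $\xi$ and every $z\in Z$, we have $\frac1K\sum_i\omega(z,x_{v,i})\ge p/4$.
\item[(b)] For every assignment to the copies of the variables of $\xi$, if a freshly drawn packet for $\xi$ is a witness with probability at least $2^{-17\ell}$, then one of the $M$ packets of $\xi$ is a witness.
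\end{enumerate}
By Chernoff's bound, (a) fails with probability at most $3\cdot2^he^{-Kp/16}$. Conditioned on the variable seeds, (b) fails with probability at most $2^{3K}e^{-M2^{-17\ell}}$. Both quantities are at most $\gamma/8$ for large $\ell$.

The fraction of unreliable constraints thus has mean at most $\gamma/4$. One seed affects the reliability of $O(N'/T)$ constraints. By the bounded differences inequality, the fraction exceeds $\gamma/2$ with probability $e^{-\Omega(T)}$. There are at most $\exp(2^{h+\ell})=\exp(T/2^\ell)$ sets $F$. Hence we can fix the seeds so that, for every small $F$, at most a $\gamma/2$ fraction of the constraints is unreliable.

Suppose that some small $F$ and some assignment to the copies have no witness. For $z\in Z$ define an assignment $\sigma_z$ of $\varphi$ as follows: $\sigma_z(v)$ is a majority value among the copies of $v$, where the $i$-th copy has weight $\omega(z,x_{v,i})$.

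Let $\xi$ be reliable, and draw a fresh packet for $\xi$ conditioned on having centre $z\in Z$. By (a), a slot with variable $v$ selects a copy of value $\sigma_z(v)$ and a route avoiding $F$ with probability at least $p/8$. So, if $\sigma_z$ violates $\xi$, the packet is a witness with probability at least $(p/8)^3$. If $\sigma_z$ violated $\xi$ for at least a $2^{10-\ell}$ fraction of the vertices $z\in Z$, a fresh packet would be a witness with probability at least
\[
\frac p2\cdot2^{10-\ell}\cdot\Bigl(\frac p8\Bigr)^3=2^{-17\ell},
\]
and (b) would provide a witness. Averaging over $z\in Z$, we find an assignment $\sigma_z$ that violates at most a $\gamma/2+2^{10-\ell}<\gamma$ fraction of $\varphi$. This is a contradiction.
\end{proof}

Next we turn the packets into conditions on the edges of $\host$. Let
\[
\Lambda=\bigl\lceil64b\cdot3(L+1)MN'/2^h\bigr\rceil=2^{O(\ell)} .
\]
A vertex is \emph{overloaded} if the routes of more than $\Lambda$ non-void packets visit it. For every choice of the seeds, at most a $1/(64b)$ fraction of the vertices is overloaded. These vertices meet at most a $1/(32b)$ fraction of the edges. A packet is \emph{kept} if it is non-void and visits no overloaded vertex.

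Let $V_x$ be the set of copies that are the destination of a route through $x$ belonging to a kept packet. Then $|V_x|\le3\Lambda$. A \emph{label} of $x$ is a string of $3\Lambda$ bits, read as an assignment to $V_x$. It is \emph{valid} if it satisfies the constraint of every kept packet with centre $x$. An edge $xy$ is \emph{satisfied} if the labels of $x$ and $y$ are valid and agree on $V_x\cap V_y$.

\begin{Lemma}
\label{lem:labels}
If $\varphi_0$ is satisfiable, then for every choice of the seeds some labelling satisfies all edges. Otherwise, for some choice of the seeds, every labelling leaves more than a $1/(32b)$ fraction of the edges unsatisfied.
\end{Lemma}
\begin{proof}
In the first case, give each copy the value of its variable in a satisfying assignment of $\varphi$.

In the second case take the seeds of Lemma~\ref{lem:witness}, and suppose that a labelling contradicts the claim. The unsatisfied edges and the edges at overloaded vertices then form a small set $F$. Give a copy placed at $x$ the value that it has in the label of $x$, or the value $0$ if it is not in $V_x$.

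A non-void packet that avoids $F$ is kept. Along each of its routes, consecutive labels agree on the destination copy. So the label of the centre gives the three copies the values that we have just assigned. This label is valid, and hence the packet is not a witness. This contradicts Lemma~\ref{lem:witness}.
\end{proof}

\begin{Theorem}
\label{thm:cube}
There are absolute constants $A_1$, $D$ and $\kappa_1>0$ with the following property. Given a 3-CNF formula $\varphi_0$ with $N=2^\lambda$ clauses, and $s,\ell$ satisfying \eqref{eq:range}, one can list at most $\exp(N/2^\ell)$ formulas, in time $N^{O(1)}$ each, such that:
\begin{enumerate}
\item each has at most $D$ occurrences per variable, and comes with a layout in $\{0,1\}^\lambda$ of stretch $s$ and load at most $2^{A_1\ell}$;
\item if $\varphi_0$ is satisfiable, all of them are satisfiable;
\item otherwise, one of them has $\unsat\ge\kappa_1\min\{1,s\ell/\lambda\}$.
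\end{enumerate}
\end{Theorem}
\begin{proof}
We produce one formula for each choice of the seeds, so \eqref{eq:seeds} bounds the length of the list. Fix a binary linear code for messages of $3\Lambda$ bits, with length $O(\Lambda)$ and constant relative distance $\delta_0$ \cite{Justesen}. Each vertex $x$ of $\host$ receives a word of Boolean variables of that length.

For an edge $xy$, a circuit of size $\Lambda^{O(1)}$ checks that the words of $x$ and $y$ encode labels that satisfy the edge. Take its tester, as in item 3 of Proposition~\ref{prop:known}, with $\delta=\delta_0/5$. Repeat the testers so that the numbers of constraints belonging to any two edges differ by a factor of at most $2$, and take the union of all of them. This formula is satisfiable when $\varphi_0$ is.

Suppose that an assignment violates less than an $\eta/(64b)$ fraction of the formula, and decode each word to a nearest codeword. For all but a $1/(32b)$ fraction of the edges, less than an $\eta$ fraction of the tester is violated. The two words of such an edge are each within relative distance $2\delta<\delta_0/2$ of the encodings of a satisfying pair of labels. So the decoded labels satisfy the edge. By Lemma~\ref{lem:labels}, if $\varphi_0$ is unsatisfiable then $\unsat\ge\eta/(64b)$ for some choice of the seeds.

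Map the word of $x$ to $x$. Map the constraints and the new variables of each tester to one end of its edge. This layout has stretch $s$. Since $\host$ has degree at most $2^\ell$, the load is $2^{O(\ell)}$, and the variables at any point have $2^{O(\ell)}$ occurrences in total. Finally apply item 2 of Proposition~\ref{prop:known}, mapping the new variables and equalities to the point of the variable that they replace. Append $\lambda-h$ zeros to all points.
\end{proof}

\section{Hardness of $k$-ABP and $k$-AP($m$)}
\label{sec:hard}

In this section $k\ge3$ is fixed, and hidden constants may depend on $k$. A single reduction serves both restrictions. Let $q=2^a$ be a power of two, and let $m,s,\lambda$ be positive integers with
\begin{equation}
\label{eq:table}
s\le m^{2/3},\qquad ma/2\le\lambda\le ma-A_2s\mu ,
\end{equation}
where $A_2=A_2(k)$ is a sufficiently large integer, chosen after all other constants of the reduction. These conditions imply $m\ge2A_2$, so $m$ is large. They also imply that $\ell=\lceil s\mu\rceil$ satisfies \eqref{eq:range}. Let $\psi$ be a formula from the list of Theorem~\ref{thm:cube}, and let $\loc$ be its layout.

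The reduction has three steps. We first spread the nodes of $\psi$ so that only $O(1)$ of them lie in any ball of radius $\rho s$, where
\[
\rho=k(6k+9)+9 .
\]
Then we replace the formula by an exact cover instance. Finally we add $O(s)$ columns that make the sets of this instance the cheapest clusters.

\begin{Lemma}
\label{lem:spread}
In time $N^{O(1)}$ one can compute a formula $\psi'$ with $O(1)$ occurrences per variable, and a layout of $\psi'$ in $\Sigma^{m'}$, such that:
\begin{enumerate}
\item $m'a\le\lambda+O(s\mu)$;
\item the stretch is $3s$, and every ball of radius $\rho s$ contains $O(1)$ nodes;
\item $\psi'$ is satisfiable if $\psi$ is, and $\unsat(\psi')=\Omega(\unsat(\psi))$.
\end{enumerate}
The hidden constants do not depend on $A_2$.
\end{Lemma}
\begin{proof}
Put $\rho'=14\rho+6$, $\;t=50(2A_1+\rho')$, $\;g=ts$ and $B=\lceil\lambda/g\rceil$. We store extra information in a point by flipping single bits of Hamming codewords, a device known in steganography as matrix encoding \cite{Westfeld}.

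Let $B'=B+O(\log2B)$ be the least integer such that $\{1,\dots,B'\}$ contains $B$ numbers that are not powers of two. Write each such number as $i=2^e+i'$ with $0<i'<2^e$, and consider the vector of $\{0,1\}^{B'}$ with ones in positions $i,2^e,i'$. These vectors are linearly independent, as their last positions differ. They define an injective linear map $E\colon\{0,1\}^B\to\{0,1\}^{B'}$ that multiplies distances by at most $3$. In every vector $E(y)$, the bitwise exclusive or of the positions of the ones is zero.

A \emph{tag} is a pair $(i,\sigma)\in\{1,\dots,B\}\times\Sigma$. The \emph{block} of $y\in\{0,1\}^B$ with this tag consists of $E(y)$ with bit $i$ flipped, packed into $\lceil B'/a\rceil$ symbols, followed by $\sigma$. The exclusive or of the positions now equals $i$, so the block determines both the tag and $y$. Changing the tag, or one bit of $y$, changes at most three symbols.

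Given $x\in\{0,1\}^\lambda$ and a word $\tau$ of $g$ tags, pad $x$ with zeros, cut it into $g$ strings of $B$ bits, and concatenate the $g$ corresponding blocks. Call the result $\addr(x,\tau)$. Its length $m'$ satisfies $m'a\le g(B'+2a)=\lambda+O(s\mu)$. In particular $m'\le m$.

Since $s\le m^{2/3}$ and $m$ is large, the number of tags is $Q=Bq\ge(qm)^{1/4}$. At most $2^gQ^{9g/10}$ words agree with a given word in $g/10$ or more positions. So we can greedily select a family $\mathcal T$ of at least $Q^{g/10}2^{-g}\ge(qm)^{g/50}$ words, any two of which agree in fewer than $g/10$ positions. This takes time $Q^{O(g)}\le N^{O(1)}$.

Fix a word $\tau_0$. Call two nodes $u,u'$ of $\psi$ \emph{close} if $\addr(\loc u,\tau_0)$ and $\addr(\loc u',\tau_0)$ are within distance $\rho's$. The number of nodes close to a given node, including itself, is at most $2^{A_1\ell}(qm)^{\rho's}\le(qm)^{g/50}$. Hence we can greedily assign words $\tau_u\in\mathcal T$ so that distinct close nodes receive distinct words. Map $u$ to $\addr(\loc u,\tau_u)$.

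For each occurrence of a variable $v$ in a constraint $\xi$, introduce variables $y_1,\dots,y_t$ and equalities $y_{i-1}=y_i$, where $y_0=v$. Put $y_t$ in place of that occurrence. Map $y_i$ and the equality $y_{i-1}=y_i$ to $\addr(\loc v,\tau)$, where $\tau$ takes its first $is$ tags from $\tau_\xi$ and the others from $\tau_v$. This defines $\psi'$, with a layout of stretch $3s$. The number of constraints has grown by a factor of at most $3t+1$. An assignment that satisfies the new $\xi$ and its three chains also satisfies the old $\xi$. This proves item 3.

It remains to count the nodes in a ball. Every node of $\psi'$, mapped say to $\addr(x,\tau)$, has an \emph{owner} $u$ in $\psi$ such that $H(x,\loc u)\le s$ and $\tau$ agrees with $\tau_u$ in at least $g/2$ positions. Indeed, an old node owns itself, and for a node of a chain one of $v,\xi$ will do. Each owner has $O(1)$ nodes.

Consider two nodes in a ball of radius $\rho s$. Their points differ in at most $2\rho s\le g/10$ blocks. Resetting their tags to $\tau_0$ leaves them at distance at most $2\rho s+6\cdot2\rho s=14\rho s$, so their owners are close. Moreover, if $\tau^*$ is the tag word of one fixed node in the ball, the word of every owner agrees with $\tau^*$ in at least $4g/10$ positions. Four distinct words of $\mathcal T$ cannot do this, since their agreement sets would cover more than $16g/10-6g/10=g$ positions. So the nodes in the ball have at most three owners.
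\end{proof}

A \emph{cycle} of length $j\ge2$ in a set system is a cyclic sequence that alternates between $j$ distinct sets and $j$ distinct elements, each element belonging to its two neighbours. A \emph{packing} is a family of pairwise disjoint sets. Our exact cover gadgets are related to the partitions of edges into stars used for $k=3$ in \cite{BDD,BW}.

\begin{Lemma}
\label{lem:cover}
In time $N^{O(1)}$ one can compute a family $\mathcal S$ of $k$-element subsets of a set $X$, and an \emph{address} in $\Sigma^{m'}$ for every element and every set, such that:
\begin{enumerate}
\item each element lies in at most three sets, and there is no cycle of length at most $k$;
\item all elements of a set have the address of that set, except at most one, whose address is within distance $3s$ of it;
\item every ball of radius $\rho s$ contains the addresses of $O(1)$ elements and sets;
\item if $\psi$ is satisfiable then some packing covers $X$, and in any case every packing leaves $\Omega(\unsat(\psi))\,|X|$ elements uncovered.
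\end{enumerate}
\end{Lemma}
\begin{proof}
By item 4 of Proposition~\ref{prop:known}, replace each constraint of $\psi'$ by $O(1)$ exactly-one constraints. The new nodes inherit the point of the old constraint. Discard the variables that no longer occur. All properties in Lemma~\ref{lem:spread} persist.

Fix a connected $k$-regular bipartite graph $\Gamma$ of girth at least $k+2$, for instance a component of the bipartite double cover of a graph from \cite{ES}. Call its sides \emph{true} and \emph{false}, and fix a false vertex $f$. Counting the edges of a component of $\Gamma-f$ from both sides shows that it sends a multiple of $k$ edges to $f$. Hence $\Gamma-f$ is connected. Its minimum degree is at least $2$, so it has an edge $e$ whose removal keeps it connected.

For a variable $v$ with $o$ occurrences, take $o$ copies of $\Gamma-e$. Join the true end of $e$ in each copy to the false end of $e$ in the next one, cyclically. The resulting graph is a covering graph of $\Gamma$, and it stays connected when the copies of $f$ are removed. Associate one copy of $f$ with each occurrence of $v$. The edges of the graph are elements of $X$. Each vertex other than a copy of $f$ gives a set of $\mathcal S$, consisting of its $k$ edges. We call this structure the \emph{gadget} of $v$.

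For each constraint and each $i\le k$, identify the $i$-th edges at the three copies of $f$ associated with its slots. The resulting element is a \emph{port}, and its address is the point of the constraint. The other elements of the gadget of $v$ are \emph{inner}. They, and the sets of the gadget, have the point of $v$ as their address. A set contains at most one port, so items 2 and 3 hold. An inner element lies in two sets and a port in three.

Consider a cycle of length at most $k$. If it has no port, it is a cycle in a covering graph of $\Gamma$, which contradicts the girth. Otherwise follow it from a port to the next port, possibly the same one. This gives a path with between $2$ and $k$ vertices in one gadget, whose ends are adjacent to copies of $f$. Together with these two edges, the path projects to a non-backtracking walk from $f$ to $f$ in $\Gamma$ with at most $k+1$ edges. This again contradicts the girth, and item 1 follows.

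Given a satisfying assignment, choose in each gadget all sets on the side named by the value of its variable. Every element is then covered exactly once. Conversely, suppose that a packing leaves $U$ elements uncovered. If all inner elements of a gadget are covered, then by connectivity the packing contains exactly one side of it, and this defines the value of the variable. Give arbitrary values to the other variables. A constraint is satisfied whenever its first port and all inner elements of its gadgets are covered. So $O(U)$ constraints are violated. As $|X|$ is at most a constant times the number of constraints, item 4 follows.
\end{proof}

We can now define the table. Put
\[
w=3ks,\qquad W=3w+9s,\qquad \beta=k(W-w)=k(6k+9)s ,
\]
so that $\rho s=\beta+9s$. There is one row for each element of $X$, and its first $m'$ entries are the address of the element. For $S\in\mathcal S$ let $\alpha(S)\le3s$ be the span of the addresses of its elements, and \emph{mark} two elements of $S$ for $S$.

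Colour the elements and sets greedily so that any two of them with addresses within distance $\rho s$ have different colours. By item 3 of Lemma~\ref{lem:cover}, $O(1)$ colours suffice. Add $W$ columns for each colour. Their entries are $0$, except for the following entries, which are $1$.
\begin{itemize}
\item A set $S$ uses $w$ columns of its colour, its \emph{main} columns, in which all its rows have a $1$.
\item It uses $\alpha(S)$ further columns of its colour, in which its two marked rows have a $1$.
\item An element has so far received at most $3(w+3s)=W$ ones. It uses as many columns of its own colour as are needed to bring this number to exactly $W$.
\end{itemize}
There are $m'+O(s)$ columns, and $(m'+O(s))a\le\lambda+O(s\mu)\le ma$ by \eqref{eq:table}. Add constant columns to reach exactly $m$. Call the resulting table $R$, and identify its rows with the elements of $X$.

\begin{Lemma}
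\label{lem:span}
Let $C$ be a set of at least $k$ rows of $R$. If $C\in\mathcal S$, then $\spn(C)=\beta$. Otherwise $\spn(C)\ge\beta+3s$.
\end{Lemma}
\begin{proof}
Two sets of $\mathcal S$ share at most one element. So if $|C|>k$, some $k$-element subset of $C$ is not in $\mathcal S$, and it is enough to treat the case $|C|=k$. We may assume that the addresses in $C$ are at pairwise distance less than $\beta+3s$, since otherwise $C\notin\mathcal S$ and the bound is immediate. Then the elements of $C$ and the sets meeting $C$ have pairwise distinct colours.

The rows of $C$ have $kW$ ones in the added columns. Hence the number of added columns in which $C$ has a $1$ is
\[
kW-w\sum_{S\cap C\ne\emptyset}(|S\cap C|-1)-\sum_{S}\alpha(S),
\]
where the last sum ranges over the sets whose two marked elements lie in $C$. Since $k\ge3$, such a column is constant on $C$ only if $C\in\mathcal S$ and it is a main column of $C$.

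If $C\in\mathcal S$, every other set meets $C$ in at most one element. Including the address columns, we get
\[
\spn(C)=\alpha(C)+\bigl(kW-w(k-1)-\alpha(C)\bigr)-w=\beta .
\]
Now let $C\notin\mathcal S$. The incidence graph between $C$ and the sets meeting it is a forest, by item 1 of Lemma~\ref{lem:cover}. Therefore $\sum_{S\cap C\ne\emptyset}(|S\cap C|-1)\le k-1$, and at most $k-1$ sets meet $C$ twice. It follows that
\[
\spn(C)\ge kW-(k-1)(w+3s)=\beta+3s .\qedhere
\]
\end{proof}

The next theorem summarizes the reduction. It uses no complexity assumption.

\begin{Theorem}
\label{thm:reduction}
For every $k\ge3$ there are an integer $A_2$ and a rational $\kappa>0$ with the following property. Let $q=2^a$, $m$, $s$ and $\lambda$ satisfy \eqref{eq:table}. Given a 3-CNF formula $\varphi_0$ with $N=2^\lambda$ clauses, one can list at most $\exp(N/(qm)^s)$ tables with $m$ columns over an alphabet of size $q$, in time $N^{O(1)}$ each, such that:
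\begin{enumerate}
\item if $\varphi_0$ is satisfiable, every table $R$ in the list has $\opt(R)=\beta|R|$;
\item otherwise, some table $R$ in the list has
\[
\opt(R)>\Bigl(1+\kappa\min\Bigl\{1,\frac{s^2\mu}{ma}\Bigr\}\Bigr)\beta|R| .
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
Build a table from each formula listed by Theorem~\ref{thm:cube}. In any solution of $k$-AP, the clusters that belong to $\mathcal S$ form a packing. If it leaves $U$ elements uncovered, then by Lemma~\ref{lem:span} the cost is at least $\beta|R|+3sU$, with equality when $U=0$. Both claims now follow from item 4 of Lemma~\ref{lem:cover}, because $3s/\beta$ depends only on $k$ and $s\ell/\lambda\ge s^2\mu/(ma)$.
\end{proof}

Suppose that $\varepsilon\le\kappa\min\{1,s^2\mu/(ma)\}$, and run a $(1+\varepsilon)$-approximation algorithm on every table in the list. Then $\varphi_0$ is satisfiable if and only if all returned costs are at most $(1+\varepsilon)\beta|R|$. We apply this test with two choices of the parameters. In both cases $\varepsilon_0=\kappa$, and formulas are padded by repeating clauses.

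\begin{Theorem}
\label{thm:binary}
Assume {\rm(H)} and fix $k\ge3$. There are $\varepsilon_0=\varepsilon_0(k)>0$ and $A=A(k,d)$ with the following property. Let $\varepsilon(m)\in[0,\varepsilon_0]$ be rational, computable in time polynomial in $m$, and such that $m\varepsilon(m)$ is nondecreasing. Then no deterministic algorithm approximates $k$-ABP within $1+\varepsilon(m)$ in time
\[
\exp\bigl(2^{\,m-A(\sqrt{\varepsilon(m)m\log m}+\log m)}\bigr)\,n^{O(1)} .
\]
\end{Theorem}
\begin{proof}
Here $a=1$ and $\mu=\log2m$. The function $\Delta(m)=\sqrt{\varepsilon(m)m\log m}+\log m$ is nondecreasing and is $o(m)$. Put
\[
s(m)=d\,\Bigl(\Bigl\lceil\sqrt{\varepsilon(m)m/(\kappa\lfloor\log m\rfloor)}\Bigr\rceil+1\Bigr).
\]
Then $\kappa s(m)^2\mu/m\ge\varepsilon(m)$ and $s(m)\lceil\log2m\rceil=O(d\,\Delta(m))$.

Given a large formula with $N=2^\lambda$ clauses, let $m>\lambda$ be the least integer with $\lambda\le m-A_2s(m)\lceil\log2m\rceil$. This inequality fails for $m-1$, so $m\le\lambda+A'\Delta(m)$ for a constant $A'=A'(k,d)$. In particular \eqref{eq:table} holds with $s=s(m)$.

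Since $s\ge d$ and $m\ge\lambda$, the list has at most $\exp(N/\log^dN)$ tables. Take $A=A'+d$. Then $2^{m-A\Delta(m)}\le N/m^d\le N/\log^dN$. An algorithm as in the statement would therefore decide satisfiability in time $2^{O(N/\log^dN)}$, contrary to (H).
\end{proof}

\begin{Theorem}
\label{thm:columns}
Assume {\rm(H)} and fix $k\ge3$. There are $\varepsilon_0>0$, $A$ and $m_0$, depending only on $k$, with the following property. For every fixed $m\ge m_0$ and $\varepsilon\in[0,\varepsilon_0]$, no deterministic algorithm approximates $k$-AP($m$) within $1+\varepsilon$, for all alphabet sizes $q$, in time
\[
\exp\bigl(q^{\,m-A(\sqrt{\varepsilon m}+1)}\bigr)\,n^{O(1)} .
\]
\end{Theorem}
\begin{proof}
Put $s=\lceil\sqrt{\varepsilon m/\kappa}\,\rceil+1\le\sqrt m+2$. Since $\mu\ge a$, we have $\kappa s^2\mu/(ma)\ge\varepsilon$. Choose $m_0$ so that $s\le m^{2/3}$ and $4A_2s\le m$, and choose $A$ so that $A(\sqrt{\varepsilon m}+1)\ge2A_2s+1$.

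Pad a large formula to $N=2^\lambda$ clauses, where $\lambda=a(m-2A_2s)$ for the least possible integer $a$. This multiplies its size by at most the constant $2^m$. With $q=2^a\ge m$ we have $\mu\le2a$, so \eqref{eq:table} holds.

The list has at most $\exp(N/q)$ tables, and an algorithm as in the statement would spend time at most $\exp(N/q)N^{O(1)}$ on each. As $q\ge N^{1/m}$, it would decide satisfiability in time $2^{O(N^{1-1/m})}$, contrary to (H).
\end{proof}

For fixed $k$, the running time in Theorem~\ref{thm:alg} is $\exp(2^{m-\Omega(\sqrt{\varepsilon m\log m})+O(\log m)})\,n^{O(1)}$ when $q=2$. It is $\exp(q^{m-\Omega(\sqrt{\varepsilon m})+O(1)})\,n^{O(1)}$ when $m$ is fixed and $q$ grows. Together with Theorems~\ref{thm:binary} and~\ref{thm:columns}, this gives the two bounds stated in the introduction.

\end{document}
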